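# Exponential worst-case complexity of a filter SQP algorithm without a restoration phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filter SQP algorithm of Shen, Xue and Pu replaces feasibility restoration by one line search on the constraint violation. We determine the worst-case cost of this algorithm, in exact arithmetic, for minimizing a function over the unit sphere in $\mathbb R^n$ from a feasible point. The objective and its first two derivatives are assumed bounded, and the Hessian approximations bounded and uniformly positive definite. An $\varepsilon$-KKT point is found within $n^{19}\exp(C\varepsilon^{-2})$ iterations. Conversely, $\exp(c\varepsilon^{-2})$ iterations can be necessary with $n=O(\log(1/\varepsilon))$, for $B_0=I$ and all admissible later matrices. On sufficiently thin spherical shells, the lower bound extends to every method that treats inconsistent linearizations by the same line search. We also give a planar convex counterexample to the published convergence theorem.

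**Mathematical subject classification:** 65K05, 90C30, 90C60.

**Key words:** filter, SQP, restoration phase, worst-case complexity, lower bound.

## 1 Introduction

We study how many iterations a filter method needs to find an approximate Karush–Kuhn–Tucker (KKT) point of

$$
(\mathrm{NLP})\qquad \min f(x)\quad\text{s.t.}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0,
$$

where all functions are twice continuously differentiable on $\mathbb R^n$.

The filter sequential quadratic programming (SQP) method is due to Fletcher and Leyffer [7], and its convergence theory to Fletcher, Leyffer and Toint [8]. It calls a restoration phase when the quadratic subproblem is inconsistent. Shen, Xue and Pu [13] removed this phase. They use the always consistent subproblem of Burke and Han [2], and in place of restoration they backtrack along its solution until the violation decreases sufficiently. Other methods without restoration were later given by Liu and Yuan [11] and by Gould, Loh and Robinson [9].

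Several SQP-type methods are now known to have polynomial complexity. Curtis, O'Neill and Robinson [4] proved an $O(\varepsilon^{-2})$ bound for a merit function method under a uniform rank condition; see also Goyens and Feppon [10]. Facchinei, Kungurtsev, Lampariello and Scutari [6] obtained $O(\varepsilon^{-4})$ for generalized stationarity without constraint qualifications. The first-order oracle lower bound for Lipschitz gradients has order $\varepsilon^{-2}$ [3]. Exponential dependence on $\varepsilon^{-2}$ appears for trust region methods in Diouane, Habiboullah and Orban [5], where it comes from unbounded model Hessians. We know of no earlier exponential lower bound for a filter SQP method with bounded, uniformly positive definite matrices.

We prove the following.

1. On the unit sphere, with a feasible start, bounded derivatives and such matrices, the algorithm of [13] has worst-case complexity $\exp(\Theta(\varepsilon^{-2}))$ in dimension $O(\log(1/\varepsilon))$ (Theorems 3.6 and 3.9). The lower bound takes $B_0=I$ and uses the fact that the starting point is placed in the filter.
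2. On sufficiently thin spherical shells, the lower bound holds from an open set of starting points, whatever the filter, the upper bound on the violation, or the choice among Armijo step sizes (Theorem 3.7). Linear independence of the active gradients (LICQ) holds at every feasible point of these shells.
3. For general constraints no complexity bound exists, because [13, Theorem 3.14] fails for a linear objective on a disc (Example 1).

The lower bounds have a simple cause. The line search forces the violation to decay exponentially in the sum of the step sizes. The curvature of the constraint limits each step length to the square root of the violation. As a result, $k$ such steps cover a distance of only $O(\sqrt{\log k})$. We combine this with an objective whose valley has length of order $1/\varepsilon$. Hard functions built around a long path go back to Vavasis [14]; see also Bubeck and Mikulincer [1]. Our bounds make no claim about [9, 11], whose line searches also use the objective.

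Section 2 recalls the algorithm. Section 3 proves the bounds, and Section 4 gives two planar examples.

## 2 Algorithm

We write $\|\cdot\|$ for the Euclidean norm and the norms it induces. The constraint violation is

$$
V(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{0,c_i(x)\}.
$$

Replace each $c_i$ here by $c_i(x)+\nabla c_i(x)^Td$, and let $\Phi(x,\sigma)$ be the minimum over $\|d\|_\infty\le\sigma$. At a minimizer, let $\bar r$ be the values of the linearized equalities and $\bar s$ the positive parts of the linearized inequalities. The Burke–Han subproblem is

$$
\begin{cases}
\min & q(d)=\nabla f(x)^Td+\frac12d^TBd\\
\text{s.t.} & c_{\mathcal E}(x)+\nabla c_{\mathcal E}(x)^Td=\bar r,\quad c_{\mathcal I}(x)+\nabla c_{\mathcal I}(x)^Td\le\bar s,\quad \|d\|_\infty\le\rho .
\end{cases}\tag{2.1}
$$

Put $\Delta q=-q(d)$ and $\Delta f=f(x)-f(x+d)$.

**Definition 1.** The *pair* of $x$ is $(V(x),f(x))$. A pair *dominates* another if it is no larger in either component. A point $y$ is *acceptable* to a pair $(V',f')$ if

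$$
(1+\gamma_1)V(y)\le V'\qquad\text{or}\qquad f(y)+\gamma_2V(y)<f'.
$$

The parameters are $\eta,\gamma_1,\gamma_2\in(0,\frac12)$, $\gamma\in(0,0.1)$, $r\in(0,1)$, $\mathcal U_0>0$ and $0<\rho_{\min}<\bar\rho$. The following is the algorithm of [13], with its steps regrouped.

**Algorithm 2.1.**

**Step 1.** Take $x_0$ and $\rho\in[\rho_{\min},\bar\rho]$. Set $k=0$ and put the pair of $x_0$ in the filter.

**Step 2.** Choose $\sigma\in(\gamma\rho,\rho)$, let $\Phi=\Phi(x_k,\sigma)$, and let $d$ solve (2.1) for $x_k,B_k$. If $\rho\ge\rho_{\min}$, store $d_s=d$ and $\Phi_s=\Phi$. Stop if $d=0$ and $V(x_k)=0$, or if $\Phi=V(x_k)>0$.

**Step 3.** If $\Phi>0$, go to Step 4. Otherwise test whether

- $V(x_k+d)\le\mathcal U_k$;
- $x_k+d$ is acceptable to the pair of $x_k$ and to all pairs in the filter;
- $\Delta q\le0$ or $\Delta f\ge\eta\Delta q$.

If a test fails, halve $\rho$ and go to Step 2. If all pass, set $x_{k+1}=x_k+d$ and $\mathcal U_{k+1}=\mathcal U_k$. If also $\Delta q\le 0$, add the pair of $x_k$ to the filter and delete the pairs it dominates. Go to Step 5.

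**Step 4.** Let $t$ be the largest of $1,r,r^2,\dots$ with

$$
V(x_k+td_s)\le V(x_k)-\eta t\,(V(x_k)-\Phi_s).\tag{2.2}
$$

Set $x_{k+1}=x_k+td_s$ and $\mathcal U_{k+1}=V(x_{k+1})$.

**Step 5.** Replace $\rho$ by $\min\{\max\{2\rho,\rho_{\min}\},\bar\rho\}$, choose $B_{k+1}$, increase $k$ and go to Step 2.

An iteration accepted in Step 3 is called *$f$-type* if $\Delta q>0$ and *$V$-type* otherwise. An iteration that uses Step 4 is called a *fallback*.

**Remark 1.** The initial filter entry is prescribed by Step 1 of [13, Algorithm 2.1], and Theorems 3.6 and 3.9 concern this version. Theorem 3.7 and both examples hold with or without that entry. All results assume exact arithmetic.

## 3 Worst-case complexity

Let $h(x)=\|x\|^2-1$. We consider the sphere problem

$$
(\mathrm S)\qquad\min f(x)\quad\text{s.t.}\quad h(x)=0
$$

and, for $0\le\beta<1$, the shell problem

$$
(\mathrm R_\beta)\qquad\min f(x)\quad\text{s.t.}\quad h(x)\le0,\quad 1-\beta-\|x\|^4\le0 .
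$$

LICQ holds at all feasible points of (S), and of $(\mathrm R_\beta)$ for $\beta>0$. Problem $(\mathrm R_0)$ satisfies the constant rank constraint qualification.

**Definition 2.** Let $\chi(x)=\min_{\mu\in\mathbb R}\|\nabla f(x)+\mu x\|$. A point is *$\varepsilon$-KKT* for (S) if $V(x)\le\varepsilon$ and $\chi(x)\le\varepsilon$.

For $(\mathrm R_\beta)$, the gradient of the Lagrangian has norm at least $\chi(x)$ for all multipliers. We use two assumptions.

**(A1)** $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $L$ on $\mathbb R^n$.

**(A2)** The $B_k$ are symmetric and $\delta I\preceq B_k\preceq MI$, where $\delta>0$.

We repeatedly use the identity

$$
h(x+td)=v-te+t^2\|d\|^2,\qquad\text{where } v=h(x),\quad e=-2x^Td.\tag{3.1}
$$

For (S) and $v\ge0$ we have $\Phi(x,\sigma)=\max\{0,v-2\sigma\|x\|_1\}$, and the equality in (2.1) reads $e=v-\Phi$. In particular, $V(x+d)=\|d\|^2$ when $\Phi=0$.

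**Definition 3.** Let $0<v=h(x)\le\min\{1,\gamma\rho_{\min}\}$ and $t\in(0,1]$. The move to $x^+=x+td$ is an *Armijo step* for $f$ if

- $d$ minimizes $q$ subject to $2x^Td=-e$ and $\|d\|_\infty\le\rho$, for some $e\in(0,v]$ and $\rho\ge\rho_{\min}$;
- $v^+:=h(x^+)\le(1-\eta t/2)v$.

**Lemma 3.1.** *Under (A1)–(A2), an Armijo step satisfies*

*(a) $v^+\ge(1-t)v+t^2\|d\|^2>0$ and $t^2\|d\|^2\le tv\le2(v-v^+)/\eta$;*

*(b) $\|d\|\ge\min\{\rho_{\min},\chi(x)/M\}$;*

*(c) $f(x^+)+\frac\delta2t\|d\|^2\le f(x)+2(L+M)(v-v^+)/\eta$.*

**Proof.** Part (a) follows from (3.1) and Definition 3, since $d\neq0$. If the bound $\|d\|_\infty\le\rho$ is active, then $\|d\|\ge\rho_{\min}$. Otherwise $\nabla f(x)+Bd$ is a multiple of $x$, so $\chi(x)\le M\|d\|$. This gives (b).

The vector $p=-ex/(2\|x\|^2)$ has norm at most $v/2$ and is feasible for the subproblem. Hence $(\nabla f(x)+Bd)^T(p-d)\ge0$. Using $2d^TBp\le d^TBd+p^TBp$, we obtain

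$$
\nabla f(x)^Td\le\tfrac12(L+M)v-\tfrac\delta2\|d\|^2.\tag{3.2}
$$

The Taylor remainder of $f$ along the step is at most $\frac L2t^2\|d\|^2\le\frac L2tv$. Now (c) follows from (a). $\square$

The next lemma limits the distance that Armijo steps can cover.

**Lemma 3.2.** *Assume (A1)–(A2), and let $y_{k+1}=y_k+t_kd_k$, $0\le k<K$, be Armijo steps, with $K\ge 1$. Put $v_k=h(y_k)$, $D=2(L+M)v_0/\eta$ and $E=2(f(y_0)-\inf f+D)$. Then*

$$
f(y_k)\le f(y_0)+D\quad(k\le K),\qquad\sum_{k<K}t_k\|d_k\|^2\le E/\delta,\tag{3.3}
$$

$$
\sum_{k<K}\|y_{k+1}-y_k\|\le\sqrt{v_0}+\Big[\frac E\delta\Big(1+\frac4\eta\log K\Big)\Big]^{1/2}.\tag{3.4}
$$

**Proof.** Summing Lemma 3.1(c) gives (3.3).

Call an index $k<K$ early if $v_k>v_0/K^2$. The early indices form an initial segment. Since $v_k\le v_0\exp(-\frac\eta2\sum_{j<k}t_j)$ and $t_k\le1$, their step sizes sum to at most $1+\frac4\eta\log K$. By the Cauchy–Schwarz inequality and (3.3), the early steps have total length at most the second term of (3.4). Each other step has length at most $\sqrt{v_k}\le\sqrt{v_0}/K$, by Lemma 3.1(a). $\square$

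We now construct a long curve on the sphere and a valley along it.

**Lemma 3.3.** *Let $N\ge2$, $m=\lceil5000\log(101N)\rceil$ and $n=2m+1$. There are $\xi_1,\dots,\xi_m\in[\frac12,1]$ such that the curve*

$$
z(s)=m^{-1/2}(\cos\xi_1s,\sin\xi_1s,\dots,\cos\xi_ms,\sin\xi_ms,0)^T\in\mathbb R^n
$$

*satisfies, for all $s,s'\in[-N,N]$,*

$$
\tfrac14\min\{|s-s'|,1\}\le\|z(s)-z(s')\|\le|s-s'|.\tag{3.5}
$$

**Proof.** The upper bound holds because $\|z'\|\le1$. With $u=|s-s'|$, the squared distance is $2-2g(u)$, where $g(u)=\frac1m\sum_j\cos\xi_ju$. For $u\le\pi$ the lower bound follows from $2\sin(\xi_ju/2)\ge u/\pi$.

Choose the $\xi_j$ independently and uniformly in $[\frac12,1]$. For $u\ge\pi$,

$$
\mathbb E\,g(u)=\cos(3u/4)\,\frac{\sin(u/4)}{u/4}\le0.91 .
$$

By Hoeffding's inequality, $g(u)>0.93$ has probability at most $\exp(-m/5000)\le1/(101N)$. A grid of spacing $0.02$ in $[\pi,2N]$ has at most $100N$ points, so some choice gives $g\le0.93$ on the whole grid. As $g$ is 1-Lipschitz, $g\le0.95$ on $[\pi,2N]$. The squared distance there is at least $0.1>1/16$. $\square$

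Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$. For $0<a\le1/32$ define

$$
F(x)=-a^2\int_{-N}^N\Big(2+\frac sN\Big)\,\varphi\Big(\frac{\|x-z(s)\|^2}{a^2}\Big)\,ds,
$$

and let $J(x)=\{s\in[-N,N]:\|x-z(s)\|\le a\}$.

**Lemma 3.4.** *The function $F$ is smooth, and*

*(a) $-24a^3\le F\le0$ and $\|\nabla^jF\|\le C_ja^{3-j}$, where $C_j$ depends only on $j$ and $\varphi$;*

*(b) $F(x)\le-a^3$ if $\|x-z(0)\|\le a/4$;*

*(c) for the objective $F$, $\chi(x)\ge|F(x)|/(6N)$ if $J(x)$ contains neither $N$ nor $-N$.*

**Proof.** The integrand and its derivatives in $x$ vanish for $s\notin J(x)$, and $J(x)$ has diameter at most $8a$ by (3.5). The derivatives of $x\mapsto\varphi(\|x\|^2)$ have bounds independent of the dimension. This proves (a). In case (b), the factor $\varphi$ equals $1$ for $|s|\le a/4$, which gives the bound.

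For (c), let $A$ be the skew-symmetric matrix that generates rotation with speed $\xi_j$ in the $j$th coordinate plane and vanishes on the last axis. Then $\|A\|\le1$ and $\exp(\theta A)z(s)=z(s+\theta)$. Therefore

$$
F(\exp(\theta A)x)=-a^2\int_{-N-\theta}^{N-\theta}\Big(2+\frac{s+\theta}N\Big)\varphi\Big(\frac{\|x-z(s)\|^2}{a^2}\Big)ds .
$$

Differentiate at $\theta=0$. The boundary terms vanish, so

$$
\nabla F(x)^TAx=-\frac{a^2}N\int_{-N}^N\varphi\Big(\frac{\|x-z(s)\|^2}{a^2}\Big)ds\le\frac{F(x)}{3N}.
$$

Finally, $Ax$ is orthogonal to $x$, and $\|Ax\|\le2$ whenever $F(x)\ne0$. $\square$

From now on $a$ is so small that $F$ satisfies (A1) with $L=1$. For $0<\varepsilon\le a^3/48$ we take

$$
N=\frac{a^3}{24\varepsilon},\qquad
\Omega=\Big\{x:\ \|x-z(0)\|<\frac a4,\quad 0<h(x)<\min\Big\{\frac{\eta a^3}{4(1+M)},\gamma\rho_{\min}\Big\}\Big\}.
$$

The set $\Omega$ is open and nonempty, and $n=O(\log(1/\varepsilon))$.

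**Proposition 3.5.** *Let $y_0\in\Omega$, and let $y_0,\dots,y_K$ be joined by Armijo steps for $F$, with matrices satisfying (A2). Then $J(y_k)\neq\emptyset$ for all $k$. If $\chi(y_K)\le\varepsilon$, then*

$$
K\ge\exp(c_0\delta\varepsilon^{-2}-1),
$$

*where $c_0>0$ depends only on $a$ and $\eta$.*

**Proof.** In Lemma 3.2 we have $D\le a^3/2$ and $E\le49a^3$. By (3.3) and Lemma 3.4(b), $F(y_k)\le-a^3/2$. Thus $J(y_k)\ne\emptyset$.

Suppose $\chi(y_K)\le\varepsilon$. Since $|F(y_K)|/(6N)\ge2\varepsilon$, Lemma 3.4(c) shows that $J(y_K)$ contains $N$ or $-N$. Also $0\in J(y_0)$, so $K\ge1$.

Let $\ell$ be the length of the polygon $y_0,\dots,y_K$. Each edge has length at most $\sqrt{h(y_0)}\le a$. We can therefore cut the polygon at vertices into at most $\ell/a+1$ pieces, each of length at most $2a$. If $y,y'$ are the ends of a piece, $s\in J(y)$ and $s'\in J(y')$, then $\|z(s)-z(s')\|\le4a<\frac14$. By (3.5), $|s-s'|\le16a$. Adding over the pieces gives $N\le16\ell+16a$. With (3.4),

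$$
\frac N{32}\le\frac N{16}-2a\le\Big[\frac{49a^3}\delta\Big(1+\frac4\eta\log K\Big)\Big]^{1/2}.
$$

Substituting the value of $N$ proves the claim. $\square$

**Theorem 3.6.** *Fix the parameters of Algorithm 2.1 and $0<\delta\le1\le M$. There are positive constants $c,C,\varepsilon_0,L_0,L_1,\dots$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there are $n\le C\log(1/\varepsilon)$, a function $f\in C^\infty(\mathbb R^n)$ with $\|\nabla^jf\|\le L_j$ for all $j\ge0$, and a feasible point $x_0$ of (S), such that no run from $x_0$ with $B_0=I$ and (A2) has an $\varepsilon$-KKT iterate of index below $\exp(c\varepsilon^{-2})$.*

**Proof.** We take $a$ small in terms of the parameters, $\delta$ and $M$, but independently of $\varepsilon$. Put

$$
x_0=\sqrt{1-16a^2}\,z(0)+(0,\dots,0,4a)^T,\qquad \bar x=z(0)/\sqrt{1-16a^2}.
$$

Then $h(x_0)=0$, $x_0^T(\bar x-x_0)=0$ and $\|\bar x-x_0\|^2=h(\bar x)\in[16a^2,17a^2]$. Define $f=F+b_0+b_1$, where

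$$
b_0(x)=\big(-1+(x_0-\bar x)^T(x-x_0)\big)\,\varphi\Big(\frac{\|x-x_0\|^2}{a^2}\Big),\qquad
b_1(x)=-2\varphi\Big(\frac{\|x-\bar x\|^2}{a^4}\Big).
$$

The derivatives of $f$ have bounds independent of $\varepsilon$. The last coordinate is at least $3a$ on the support of $b_0$, and $h\ge13a^2$ on the support of $b_1$. Hence

$$
f=F\ \text{ near every point with } h\le a^2 \text{ and last coordinate at most }2a.\tag{3.6}
$$

Moreover $f(x_0)=-1$, $\nabla f(x_0)=x_0-\bar x$, $f(\bar x)\le-2$ and $\nabla f(\bar x)=\nabla F(\bar x)$.

*The first iteration.* Let $5a\le\rho_{\min}$ and $17a^2\le\min\{\mathcal U_0,\gamma\rho_{\min}\}$. The first trial step is $\bar x-x_0$. It has $\Delta f\ge1>\Delta q>0$ and passes all tests. Thus $x_1=\bar x$, and the filter consists of the pair $(0,-1)$.

*Claim.* Suppose that $(0,-1)$ is in the filter, $J(x_k)\ne\emptyset$, $0<v=h(x_k)\le17a^2$ and $\nabla f(x_k)=\nabla F(x_k)$. Then iteration $k$ is a fallback and an Armijo step for $F$. Also $\Phi_s=0$ and $\|d_s\|\le C_*a^2$, where $C_*$ depends only on $\delta$, $M$ and $\varphi$.

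To prove this, note that $\|z(s)\|_1\ge\sqrt m$, so $\|x_k\|_1\ge\sqrt m-a\sqrt n\ge\sqrt n/2$. Consider any trial with $\Phi=0$. The vector $p=-v\operatorname{sign}(x_k)/(2\|x_k\|_1)$ is feasible for (2.1), and $\|p\|\le v$. From $q(d)\le q(p)$ we get

$$
\tfrac\delta2\|d\|^2-C_1a^2\|d\|\le C_1a^2v+\tfrac M2v^2,
$$

and so $\|d\|\le C_*a^2$. For small $a$, (3.6) applies at $x_k+d$. This point has $V=\|d\|^2>0$ and $f\ge-24a^3>-1$, so it is not acceptable to $(0,-1)$.

The radius is therefore halved until $\Phi>0$, and Step 4 is executed. The stored trial had $\sigma>\gamma\rho_{\min}\ge v$, so $\Phi_s=0$. Now (2.2) shows that the step is an Armijo step. This proves the claim.

*The later iterations.* Since $\|x_1-z(0)\|\le9a^2$, the claim applies for $k=1$. For small $a$ the value $t=1$ is accepted, because $h(x_1+d_s)\le C_*^2a^4$ while $h(x_1)\ge16a^2$. Hence $0<h(x_2)\le C_*^2a^4$ and $\|x_2-z(0)\|\le(9+C_*)a^2$. So $x_2\in\Omega$ for small $a$.

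Suppose that $x_2,\dots,x_k$ are joined by fallbacks that are Armijo steps for $F$. Then the filter is unchanged, $0<h(x_k)\le a^2$, and $J(x_k)\ne\emptyset$ by Proposition 3.5. By (3.6), $f=F$ near $x_k$, and the claim applies again. By induction this holds for all $k\ge2$.

Finally, $\chi(x_0)\ge4a$ and $V(x_1)\ge16a^2$, so neither point is $\varepsilon$-KKT for small $\varepsilon$. Proposition 3.5 with $y_0=x_2$ gives the theorem, with $c=c_0\delta/2$. $\square$

The next theorem shows that changing the filter or the update of $\mathcal U_k$ cannot remove the exponential cost. Here $a$ is an absolute constant, so $c_0$ depends only on $\eta$.

**Theorem 3.7.** *Let $0<\varepsilon\le\min\{a^3/48,M\rho_{\min}\}$, and consider $(\mathrm R_\beta)$ with objective $F$ and $x_0\in\Omega$. Take any method that behaves as follows whenever the linearized constraints at $x_k$ are inconsistent:*

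- *it solves (2.1) with $0\prec B_k\preceq MI$, $\rho\ge\rho_{\min}$ and $\sigma\in[\gamma\rho_{\min},\rho]$;*
- *it moves along the solution with any step size $t\in(0,1]$ that satisfies (2.2) for this subproblem.*

*Let $K$ be the first index with $\chi(x_K)\le\varepsilon$, and let $\delta>0$ bound from below the eigenvalues of the matrices used before index $K$. Then*

$$
K\ge\min\Big\{\exp(c_0\delta\varepsilon^{-2}-1),\ \frac{\varepsilon^2}{M^2}\Big(\frac1{\sqrt\beta}-\frac1{h(x_0)}\Big)\Big\},\tag{3.7}
$$

*where the second term is $+\infty$ for $\beta=0$.*

**Proof.** Let $v=h(x)\in(\sqrt\beta,h(x_0)]$. In terms of $e=-2x^Td$, the linearized constraints are

$$
v-e\le0,\qquad(2+2v)(e-e_*)\le0,\qquad\text{where } e_*=\frac{\beta+2v+v^2}{2+2v}.
$$

Since $v/2\le e_*<v$, they are inconsistent. As $2+2v>1$, their total violation is minimized exactly when $e=e_*$. This value is attainable within the radius $\sigma\ge v$. Thus $\bar s=(v-e_*,0)$ and $V(x)-\Phi=e_*$, and the relaxed constraints in (2.1) reduce to $e=e_*$. By (2.2), the method takes an Armijo step.

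If also $\chi(x)>\varepsilon$, parts (a) and (b) of Lemma 3.1 give

$$
v^+\ge(1-t)^2v+t^2\frac{\varepsilon^2}{M^2}\ge\Big(\frac1v+\frac{M^2}{\varepsilon^2}\Big)^{-1}.
$$

Suppose $K$ is smaller than the second term of (3.7). By induction, for all $k\le K$,

$$
0<1/h(x_k)\le1/h(x_0)+kM^2/\varepsilon^2<1/\sqrt\beta ,
$$

and the first $K$ steps are Armijo steps. Proposition 3.5 gives the first term. $\square$

In particular, on these instances with $\beta=0$, a run of length polynomial in $1/\varepsilon$ must use a matrix with an eigenvalue $O(\varepsilon^2\log(1/\varepsilon))$.

We turn to the upper bound for (S). Assume (A1)–(A2), $h(x_0)=0$ and $0<\varepsilon\le1$, and write $v_k=h(x_k)$. In the rest of this section, $c,C,\kappa$ are positive constants that depend only on the parameters and on $L,\delta,M$. The values of $c$ and $C$ may change from line to line.

By (3.1), until a KKT point is reached we have $0<v_k\le\mathcal U_k\le\mathcal U_{k-1}$ for $k\ge1$. Iterations with $v_k>0$ are well defined. Indeed, $\Phi<v_k$ always, $\Phi>0$ for small radii, and (2.2) is equivalent to

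$$
t\|d_s\|^2\le(1-\eta)(v_k-\Phi_s).\tag{3.8}
$$

Iteration $0$ is covered by the next lemma. The pair $(0,f(x_0))$ is never deleted, so every point accepted in Step 3 has $f<f(x_0)$.

**Lemma 3.8.** *Let $\kappa$ be sufficiently small and $\omega=\kappa\varepsilon^2/n$. Suppose that none of $x_0,\dots,x_k$ is $\varepsilon$-KKT and that $v_k\le\omega$. Then either*

*(i) iteration $k$ is $f$-type and $v_{k+1}\ge c\,\omega\min\{\mathcal U_k,\omega\}$, or*

*(ii) iteration $k$ is a fallback and $f(x_k)>f(x_0)$.*

**Proof.** By induction on $k$, all pairs added by earlier $V$-type iterations have $V>\omega$. Since $v_k\le\varepsilon$, we have $\chi(x_k)>\varepsilon$. Put $u=\min\{\mathcal U_k,\omega\}$ and $\varrho=\sqrt{u/(2n)}$. Then

$$
v_k\le u\le\sqrt{2\kappa}\,\varepsilon\varrho .
$$

For small $\kappa$ we therefore have $\varrho\le\rho_{\min}$, $u\le\gamma\varrho/2$ and $(L+M+1)u\le\varepsilon\varrho/100$.

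If $\rho\ge\varrho/2$, then $\sigma>v_k$ and $\Phi=0$. Add to $-v_kx_k/(2\|x_k\|^2)$ a step of length $\varrho/4$ along the projection of $-\nabla f(x_k)$ onto $x_k^\perp$. The sum is feasible for (2.1) and has norm at most $\varrho/2$. Hence

$$
\Delta q\ge\varepsilon\varrho/4-Lu/2-M\varrho^2/8\ge\varepsilon\varrho/8 .\tag{3.9}
$$

If $\rho\le\varrho$ and $\Phi=0$, then

$$
V(x_k+d)=\|d\|^2\le u/2,\qquad|\Delta f-\Delta q|+\gamma_2V(x_k+d)\le\varepsilon\varrho/100 .\tag{3.10}
$$

Unless a step is accepted earlier, some radius in $(\varrho/2,\varrho]$ is tried. By (3.9) and (3.10), its step satisfies

$$
\Delta f\ge\eta\Delta q,\qquad \Delta f-\gamma_2V(x_k+d)\ge\varepsilon\varrho/10.
$$

The trial point respects the bound $\mathcal U_k$. It is acceptable to the pair of $x_k$ and to all pairs with $V>\omega$. So it can be rejected only by $(0,f(x_0))$, and in that case $f(x_k)\ge f(x_0)+\varepsilon\varrho/10$. Thus (ii) holds if the iteration is a fallback. If instead a smaller radius is accepted, then $\Delta f>\varepsilon\varrho/10$, and $\Delta q>0$ by (3.10).

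In all cases, a step accepted in Step 3 is $f$-type and has $L\|d\|\ge\Delta f\ge\eta\varepsilon\varrho/10$. Since $v_{k+1}=\|d\|^2$, (i) follows. $\square$

**Theorem 3.9.** *Assume (A1)–(A2) and $0<\varepsilon\le1$. Started at a feasible point of (S), Algorithm 2.1 reaches an $\varepsilon$-KKT point within $n^{19}\exp(C\varepsilon^{-2})$ iterations. The constant $C$ depends only on the parameters and on $L,\delta,M$.*

**Proof.** Suppose that none of $x_0,\dots,x_K$ is $\varepsilon$-KKT. We consider the iterations $k<K$.

*A lower bound on the violations.* Every iteration has $e:=-2x_k^T(x_{k+1}-x_k)\in[0,v_k]$. Therefore

$$
v_{k+1}\ge v_k-e+\frac{e^2}{4(1+v_k)}\ge\frac{v_k^2}{4(1+\mathcal U_0)},\tag{3.11}
$$

because the middle expression decreases on $0\le e\le v_k$. So a fallback with $v_k>\omega$ leaves $\mathcal U_{k+1}\ge c\omega^2$.

By Lemma 3.8, a fallback with $v_k\le\omega$ has $f(x_k)>f(x_0)$. It must then directly follow another fallback. Let $k_0$ be the first fallback with $v_k\le\omega$, if there is one. Then $\mathcal U_{k_0}=v_{k_0}\in[c\omega^2,\omega]$, so all later iterates have $v_k\le\omega$. It follows that the fallbacks from $k_0$ on form one consecutive block.

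For small $\kappa$, the steps of this block have $\Phi_s=0$ and are Armijo steps. Lemma 3.1(b) gives

$$
\|d_s\|^2\ge\min\{\rho_{\min},1/M\}^2\varepsilon^2>\omega .
$$

By (3.3), the step sizes $t_k$ in the block sum to at most $C\varepsilon^{-2}$. None equals $1$, since that would give $v_{k+1}>\omega$. Hence $t_k\le r$, and

$$
v_{k+1}\ge(1-t_k)v_k\ge v_k\exp(-t_k/(1-r)).
$$

Thus $\mathcal U_k\ge c\omega^2\exp(-C\varepsilon^{-2})$ for all $k\le K$, whether or not $k_0$ exists. Together with (3.11) and Lemma 3.8(i), this gives

$$
v_k\ge\nu:=c\,\omega^3\exp(-C\varepsilon^{-2})\qquad(1\le k\le K).
$$

We may assume $\nu\le\min\{1,\gamma\rho_{\min}\}$.

*Counting the iterations.* A fallback has $v_k-\Phi_s\ge\nu$ and $\|d_s\|^2\le n\bar\rho^2$. By (3.8) its step size is at least $c\nu/n$, so it lowers $\mathcal U_k$ by at least $c\nu^2/n$. There are at most $Cn\nu^{-2}$ fallbacks.

Let $i<j$ be $V$-type iterations with no fallback between them. Then $x_j$ is acceptable to the pair of $x_i$. This remains true if that pair was deleted, because acceptability to a pair implies acceptability to the pairs it dominates. So the two pairs differ by at least $\min\{\gamma_1,\gamma_2\}\nu$ in some component. All pairs lie in $[0,\mathcal U_0]\times[-L,L]$. A stretch without fallbacks therefore contains at most $C\nu^{-2}$ iterations of $V$-type.

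In a stretch of consecutive $f$-type iterations, $f$ decreases. Each of them lowers $f$ by at least $\gamma_2\nu$ or lowers $V$ by at least $\gamma_1\nu$. The first happens at most $C/\nu$ times, and the second at most $C/\nu$ times in a row. The stretch has length at most $C\nu^{-2}$.

Altogether, $K\le Cn\nu^{-6}\le Cn^{19}\varepsilon^{-36}\exp(C\varepsilon^{-2})$. Enlarging $C$ gives the result. $\square$

**Remark 2.** The same problems are easy for SQP with a small constant step size $\tau$. Drop the trust region and take $e=v$. While $v\le1$, inequality (3.2) holds and gives $\|d\|\le C$. Then (3.1) keeps $0\le v\le1$ if $\tau\le C^{-2}$. For small $\tau$, (3.1) and (3.2) show that $f+(L+M+1)h$ falls by at least $\tau(v+\delta\|d\|^2/4)$ per step. Since $\|d\|\ge\chi/M$, an $\varepsilon$-KKT point is found in $O(\varepsilon^{-2})$ steps.

## 4 Examples

We write $x=(x^{(1)},x^{(2)})$ and take $B_k=I$ throughout this section.

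Theorem 3.14 of [13] assumes twice continuously differentiable data, bounded iterates and trial points, and (A2). It asserts that some accumulation point is a KKT point, a feasible point where the Mangasarian–Fromovitz condition fails, or an infeasible stationary point of $V$. Our first example contradicts this, so Theorem 3.9 has no analogue for general constraints.

**EXAMPLE 1**

$$
\min\ -5(x^{(1)}+x^{(2)})\quad\text{s.t.}\quad c(x)=\|x\|^2-2500\le0 .
$$

Use the values from [13, Section 4]: initial radius $5$, $\sigma=0.9\rho$, $\rho_{\min}=10^{-4}$, $\eta=0.1$ and $\mathcal U_0=10V(x_0)$. Let $\bar\rho\ge5$ be rational, and start at $x_0=(-52,-22)$.

Then $V(x_0)=688$ and $\Phi=688-4.5\cdot148=22>0$. The solution of (2.1) is $d=(5,5)$. Step 4 accepts $t=1$ and gives $x_1=(-47,-17)$, where $c(x_1)=-2$. Thus $\mathcal U_1=0$. From then on $\Phi=0$, and only feasible points are accepted.

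An accepted step $d\ne0$ has $c(x_k)+\nabla c(x_k)^Td=c(x_k+d)-\|d\|^2<0$. The linearized constraint is inactive, so $d=\min\{\rho,5\}(1,1)$. The iterates are therefore rational points that move monotonically along the line $x^{(2)}-x^{(1)}=30$.

This line meets the circle where $x^{(1)}=-15\pm\sqrt{1025}$, which is irrational. So every $x_k$ with $k\ge1$ is interior, and the algorithm never stops. Each inner loop is finite, because for small $\rho$ the step $\rho(1,1)$ solves (2.1) and has $V(x_k+d)=0$ and $\Delta f\ge\Delta q>0$.

The sequence converges to a feasible point of the line. LICQ holds there. The limit is not a KKT point, since the KKT conditions require $x^{(1)}=x^{(2)}$. The gap in [13] is the assertion, in the proof of its Lemma 3.13, that the upper bound test is passed; the proof of Theorem 3.14 also omits this test.

The constants in Section 3 were not optimized. The second example gives the exact size of the slowdown on a fixed polynomial problem. It resembles the known sensitivity of step sizes of order $1/k$ to scaling (Nemirovski, Juditsky, Lan and Shapiro [12]). Here the line search itself produces such step sizes.

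**EXAMPLE 2**

Consider $(\mathrm R_0)$ in the plane with $f(x)=-\lambda x^{(1)}$ and $0<\lambda<\eta/2$. The solution is $x^*=(1,0)$.

**Proposition 4.1.** *Let $x_0$ be sufficiently close to $x^*$, with $\|x_0\|>1$ and $x_0^{(2)}\ne0$. Then Algorithm 2.1 with $B_k=I$ gives $\|x_k-x^*\|=k^{-p+o(1)}$, where*

$$
p=\frac{\lambda T}{\log(1/r)},\qquad T=\frac1{1-2\lambda}\log\frac{1-2\lambda-r(1-\eta)}{r(\eta-2\lambda)} .
$$

**Proof.** Write an iterate as $R(\cos\theta,\sin\theta)$ with $R^2=1+v$. By symmetry assume $\theta>0$. As in the proof of Theorem 3.7, every iteration is a fallback, with $e=(2v+v^2)/(2+2v)$. Near $x^*$ the trust region is inactive, and $d$ has angular component $-\lambda\sin\theta$ and radial component $-e/(2R)$.

Put $y=\|d\|^2/e$ and $s=ty$. Then (2.2) reads $s\le1-\eta$, and

$$
v^+=v-te(1-s),\qquad\theta^+=\theta-\arctan\frac{t\lambda\sin\theta}{R-te/(2R)} .\tag{4.1}
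$$

Fix $\eta'\in(2\lambda,\eta)$. Near $x^*$, these formulas give

$$
0<v^+\le(1-\eta't)v,\qquad(1-\lambda t)\theta\le\theta^+\le(1-\lambda t/2)\theta .
$$

So the iterates stay near $x^*$, and $w=v/\theta^2$ satisfies $w^+\le(1-(\eta'-2\lambda)t)w$.

If $\sum t_k$ were finite, then $v^+\ge(1-t)v$ would keep $v$ away from zero. Then $y$ would be bounded and $t$ bounded away from zero, a contradiction. Hence $\theta,v,w\to0$. Next,

$$
y=\frac{\lambda^2}w\Psi,\qquad\Psi=\frac{\sin^2\theta}{\theta^2}\cdot\frac{2+2v}{2+v}+\frac{we}{4\lambda^2(1+v)} .
$$

Thus $y\to\infty$ and $t\to0$, and eventually $r(1-\eta)<s\le1-\eta$. The function $\Psi$ is smooth in $(\theta,v,w)$ and equals $1$ at the origin. Each of its arguments changes by $o(t)$ in one iteration. So (4.1) yields

$$
\log(\theta^+/\theta)=-t(\lambda+o(1)),\qquad\log(y^+/y)=t\,(1-2\lambda-s+o(1)).
$$

Since $1-2\lambda-s\ge\eta-2\lambda>0$, the sequence $y$ eventually increases, with successive ratios tending to $1$. For large $j$, the value $t=r^j$ is therefore used on one consecutive block of iterations. Across this block $s$ runs from $r(1-\eta)+o(1)$ to $1-\eta+o(1)$. The sum of the step sizes in the block tends to

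$$
\int_{r(1-\eta)}^{1-\eta}\frac{ds}{s(1-2\lambda-s)}=T .
$$

Block $j$ thus has $(T+o(1))r^{-j}$ iterations. Within it, $\log k=j\log(1/r)+O(1)$ and $\log\theta_k=-(\lambda T+o(1))j$. Finally, $\|x_k-x^*\|/\theta_k\to1$ because $w\to0$. $\square$

For $\eta=0.1$, $r=\frac12$ and $\lambda=0.01$ we get $p\approx0.038$. Reaching distance $\varepsilon$ from the solution of this two-variable problem then takes more than $\varepsilon^{-26}$ iterations, for all sufficiently small $\varepsilon$.
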